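# Optimal Fairness in Subquadratic Time for Individually Fair k-Center

Claude

*Autonomous unpublished manuscript*

In individually fair $k$-center, each of $n$ points in a metric space asks for a center within its fair radius, the radius of the smallest ball around it that contains $n/k$ points. A $(\beta,\gamma)$-approximation may exceed these radii by a factor $\beta$ and the optimal cost by a factor $\gamma$. Ebbens, Funk, Höckendorff, Sohler and Weil gave a $(10,2+\varepsilon)$-approximation in subquadratic time. We give a randomized $(4,2)$-approximation in time $\tilde O(n^{3/2}k^{-1/2}+n^{4/3}k^{2/3})$. The factor 4 is optimal: unless NP = RP, no algorithm with running time $n^{2-\varepsilon}\operatorname{poly}(k)$ has a smaller fairness factor and a constant cost factor. Our main tool approximates all fair radii within a factor 2. Its running time is optimal in both $n$ and $k$ up to logarithmic factors, and any smaller factor requires quadratic time.

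## 1 INTRODUCTION

A clustering of small cost can still serve some points badly. A resident of a dense neighborhood may expect a facility much closer than the one that serves a remote village. Jung et al. [2] formalized this expectation as individual fairness: every point should find a center among its $\lceil n/k\rceil$ nearest points.

For $k$-center, the expensive part of this constraint is finding out what it demands. Exact fair radii take quadratic time. Sampling finds a neighbor of approximately the right rank, but its distance can be far from the fair radius. Ebbens et al. [1] obtain fairness factor 2 in quadratic time and fairness factor 10 in subquadratic time.

This paper determines how much fairness must be given up to get polynomially below quadratic time. The answer is a factor 4, and it can be combined with cost factor exactly 2.

## 2 OUR CONTRIBUTIONS

We write the fairness factor first, and we set
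$$T(n,k):=n^{3/2}k^{-1/2}+n^{4/3}k^{2/3}.$$
Our main result improves both factors of the $(10,2+\varepsilon)$-approximation in [1].

**Result 1** (see Theorems 10 and 11). *A $(4,2)$-approximation for $\alpha$-fair $k$-center can be computed with probability $1-\delta$ in time $O(T(n,k)\log^2(n/\delta))$. Unless NP = RP, there is no $(4-\varepsilon,O(1))$-approximation in time $n^{2-\varepsilon}\operatorname{poly}(k)$, even for $\alpha=1$.*

For constant $\delta$, this time is subquadratic whenever $k=o(n/\log^3 n)$. The algorithm rests on a 2-approximation of the fair radii, where [1] obtained a 5-approximation.

**Result 2** (see Theorems 9 and 12). *Let $2\le k\le n/10^5$. Approximating all fair radii within a factor $c$ takes time $\tilde\Theta(T(n,k))$ for $2\le c<3$, and time $\Theta(n^2)$ for $c<2$.*

The time lower bound $\Omega(T(n,k))$ concerns the radii; we do not claim it for the clustering problem. The algorithm of Result 1 is slower than the $O(nk\log(n/\delta)+k^2/\varepsilon)$ time algorithm of [1]. Within that time bound, we record an elementary improvement.

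**Result 3** (see Theorem 5). *In time $O(nk\log(n/\delta)/\eta)$ one can compute with probability $1-\delta$ a $(6,2)$-approximation in which all but $\eta n$ points have fairness factor 2.*

## 3 RELATED WORK

Farthest-first traversal gives a 2-approximation for unconstrained $k$-center [3], and smaller factors are NP-hard [4]. Greedily serving points in order of their radii goes back to Plesník [5] and was applied to individual fairness in [2].

Bicriteria guarantees for individually fair $k$-center were given by Mahabadi and Vakilian [6], Negahbani and Chakrabarty [7], and Vakilian and Yalçıner [8], with fairness factors 7, 8 and 3. The closest work is that of Ebbens et al. [1]. Besides the subquadratic algorithm above, they give a deterministic $(2,2)$-approximation in time $O(n^2+kn\log n)$. We know of no better published subquadratic guarantee for general metrics. Fast algorithms for individually fair $k$-means appear in [9, 10].

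We use several existing ideas. Algorithm 1 is the initialization step of [6] with a different threshold, and its analysis sharpens their pigeonhole argument. Estimating neighbor ranks by sampling appears in Czumaj and Sohler [11] and in [1]. Transferring a few exact radii to other points by the triangle inequality is from [1]. Our lower bounds use the standard device of hiding one short distance (see Indyk [12]), a relative entropy argument familiar from bandit problems [13], and Feige's hardness of maximum coverage [14]. The new algorithmic ingredients are in Sections 6.1 and 6.2.

## 4 PRELIMINARIES

Let $(P,d)$ be a metric space with $n\ge2$ points, in which evaluating a distance takes constant time. Distances need not be distinct. Let $1\le k\le n$ and $m:=\lceil n/k\rceil$, so that $n\le km\le 2n$. We write $B(p,R):=\{y\in P: d(p,y)\le R\}$ and $d(p,C):=\min_{c\in C}d(p,c)$, with $d(p,\emptyset):=\infty$. The cost of $C$ is $\max_{p\in P}d(p,C)$.

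**Definition 1** (fair radius). The fair radius of $p$ is $r(p):=\min\{R:|B(p,R)|\ge m\}$. A $c$-approximation of it is a number in $[r(p),c\,r(p)]$.

One fair radius can be computed in time $O(n)$ by selection. By the triangle inequality,
$$r(p)\le d(p,q)+r(q)\qquad\text{for all }p,q\in P.\tag{1}$$

**Definition 2** ($\alpha$-fair $k$-center). For $\alpha>0$, a set $C\subseteq P$ of at most $k$ points is feasible if $d(p,C)\le\alpha r(p)$ for all $p$. Let $\Delta^*$ be the least cost of a feasible set. A set $C\subseteq P$ of at most $k$ points is a $(\beta,\gamma)$-approximation if $d(p,C)\le\beta\alpha r(p)$ for all $p$ and its cost is at most $\gamma\Delta^*$.

As in [1], clustering guarantees apply to instances that have a feasible set.

Fix $\delta\in(0,1)$ and put $L:=\lceil\ln(100n^2/\delta)\rceil$. An event concerning a random draw is *likely* if, conditioned on all earlier draws, it fails with probability at most $2e^{-L}$. A *$\pi$-sample* of a list contains each element independently with probability $\min\{\pi,1\}$. Using geometrically distributed skips, it is drawn in time linear in one plus its size. The Chernoff bounds [15, Theorems 4.4 and 4.5] give the following.

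**Claim 3.** *The following events are likely.*

1. *A sample of independently chosen elements with expected size $\mu$ has size at most $6\mu+2L$.*
2. *For $\tau\ge8L$, an $(8L/\tau)$-sample contains fewer than $16L$ elements of a fixed set of size at most $\tau$.*
3. *Such a sample contains at least $16L$ elements of a fixed set of size at least $4\tau$.*

We also use Bernstein's inequality. Suppose independent variables each differ from their mean by at most $M$ and have total variance at most $V$. Then their sum deviates from its mean by $g$ or more with probability at most $2\exp(-g^2/(2V+2Mg/3))$.

## 5 CLUSTERING WITH GIVEN RADII

Given upper bounds on the fair radii, cost factor 2 can be reached without searching for the optimal cost.

**Algorithm 1: SeedAndFill**
*Input:* $k$, $\alpha$ and a function $\rho:P\to\mathbb R_{\ge0}$. *Output:* $k$ centers, or a failure message.

1. Set $C:=\emptyset$.
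2. While some $p$ has $d(p,C)>2\alpha\rho(p)$, add such a point with least $\rho(p)$. Fail if $|C|>k$.
3. While $|C|<k$, add a point farthest from $C$.
4. Return $C$.

**Lemma 4.** *If $\rho\ge r$ and a feasible set exists, Algorithm 1 returns in time $O(nk)$ a set $C$ of cost at most $2\Delta^*$ with $d(p,C)\le2\alpha\rho(p)$ for all $p$.*

*Proof.* Let $\varphi(p)$ be the center nearest to $p$ in an optimal feasible set, so $d(p,\varphi(p))\le\min\{\alpha\rho(p),\Delta^*\}$. Line 2 adds points in non-decreasing order of $\rho$. If it adds $p$ after $q$, then $d(p,q)>\alpha\rho(p)+\alpha\rho(q)$, and hence $\varphi(p)\ne\varphi(q)$. So Line 2 does not fail, and it establishes the fairness bound.

Suppose that some $z$ has $d(z,C)>2\Delta^*$ at the end. Then $z$ and each point added in Line 3 are at distance more than $2\Delta^*$ from all earlier centers. Thus $\varphi$ is injective on the $k+1$ points of $C\cup\{z\}$, a contradiction. Maintaining the values $d(p,C)$ takes time $O(n)$ per center. ∎

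**Theorem 5.** *For $\eta\in(0,1]$, one can compute in time $O(nkL/\eta)$ a set $C$ that, with probability at least $1-\delta$, is a $(6,2)$-approximation and satisfies $d(p,C)\le2\alpha r(p)$ for all but $\eta n$ points.*

*Proof.* Draw $\lceil kL/\eta\rceil$ independent uniform points, call this sample $S$, and compute its radii exactly. Run Algorithm 1 with $\rho(p):=\min_{x\in S}(d(p,x)+r(x))$. By (1), $\rho\ge r$, with equality on $S$.

Except with probability $ne^{-L}\le\delta/2$, every ball $B(p,r(p))$ contains some $x\in S$. Then $r(x)\le2r(p)$ and $\rho(p)\le3r(p)$, so Lemma 4 gives a $(6,2)$-approximation.

Consider a fixed set $C$ of $k$ centers for which more than $\eta n$ points have $d(p,C)>2\alpha r(p)$. The sample misses all these points with probability at most $e^{-kL}$. The output has no such point in $S$, so the second assertion fails with probability at most $n^ke^{-kL}\le\delta/2$. ∎

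## 6 FAST $(4,2)$-APPROXIMATION

By Lemma 4, it suffices to 2-approximate all fair radii. We maintain a set $A$ of *open* points, each with bounds $\ell(p)\le r(p)\le u(p)$. To *settle* $p$ is to output an estimate for $r(p)$ and remove $p$ from $A$. This is *correct* if the estimate is a 2-approximation.

**Definition 6** (narrow points and groups). An open point $p$ is *$g$-narrow* if its bounds are valid, $|B(p,\ell(p))|\ge m-2g$, and its annulus
$$\operatorname{Ann}(p):=\{y\in P:\ell(p)<d(p,y)<u(p)\}$$
has at most $8g$ points. The *group* of $x\in P$ is $Q_x:=\{p\in A:d(p,x)\le\ell(p)\}$.

The algorithm repeatedly halves $g$. Section 6.1 shows that groups much larger than $g$ can be settled cheaply, which leaves only $O(gkL)$ open points. Section 6.2 shows that this many points can be narrowed further within the time bound.

### 6.1 SETTLING A LARGE GROUP

In a large group of narrow points, almost all pairs are within each other's fair radius. We use this to compute one threshold $R$ for the whole group. Each member then checks with $O(L)$ distances whether $R$ yields a 2-approximation of its own radius.

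**Algorithm 2: SettleGroup**
*Input:* a point $x\in P$. *Output:* estimates for some points of $Q_x$.

1. Compute $r(x)$. For $p\in Q_x$ put $\lambda(p):=\max\{\ell(p),r(x)/2\}$.
2. Settle with estimate $2\lambda(p)$ every $p\in Q_x$ with $\min\{u(p),\ell(p)+r(x)\}\le2\lambda(p)$. Stop if this settles at least half of the group. Otherwise let $Q$ be the rest of the group.
3. Draw a list $S$ of $384L$ independent uniform points of $Q$. For $y\in P$, let $a(y)$ be the $6L$-th smallest and $b(y)$ the $6L$-th largest distance from $y$ to an entry of $S$.
4. Let $R$ be the $2m$-th smallest of the $2n$ numbers $a(y)$ and $b(y)/2$, $y\in P$. Put
$$U^+:=\{y:a(y)>R,\ b(y)\le2R\},\qquad U^-:=\{y:a(y)\ge R,\ b(y)<2R\}.$$
5. Draw $32L$ independent uniform points from each of these two sets that is nonempty.
6. Settle $p\in Q$ with estimate $2\max\{R,\lambda(p)\}$ if all of the following hold (a test on an empty set is passed):
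   - (i) fewer than $6L$ entries of $S$ lie outside $B(p,\lambda(p))$;
   - (ii) at most $3/8$ of the points $y$ drawn from $U^+$ have $d(p,y)>2R$;
   - (iii) at most $3/8$ of the points $y$ drawn from $U^-$ have $d(p,y)<R$.

The bounds $\ell$ and $u$ are not changed by this procedure.

**Lemma 7.** *Suppose all open points are $g$-narrow and $|Q_x|\ge2^{14}g$. Algorithm 2 takes time $O(nL)$. Unless one of at most $5n$ likely events fails, it settles at least half of $Q_x$, and all its estimates are correct.*

*Proof.* The time bound follows from linear-time selection. For $p\in Q_x$, (1) gives $r(x)\le2r(p)$ and $r(p)\le\ell(p)+r(x)$. Hence $\lambda(p)\le r(p)$, and Line 2 is correct. Assume the algorithm continues, so that $|Q|\ge2^{13}g$.

For $p\in Q$, let $f^+(p)$ be the fraction of $y\in U^+$ with $d(p,y)>2R$. Let $f^-(p)$ be the fraction of $y\in U^-$ with $d(p,y)<R$. The fraction is 0 for an empty set. By Hoeffding's inequality, each fraction observed in (ii) and (iii) is likely to be within $1/8$ of the true one.

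*Correctness.* Let $p$ pass all three tests. Then $f^+(p),f^-(p)\le1/2$. Fix $y\in P$. By (i), $B(p,\lambda(p))$ contains one of the $6L$ entries of $S$ nearest to $y$, and also one of the $6L$ farthest. Therefore
$$b(y)-\lambda(p)\le d(p,y)\le a(y)+\lambda(p).\tag{2}$$

Let $I:=\{y:a(y)\le R\}$ and $J:=\{y:b(y)\le2R\}$. Then $|I|+|J|\ge2m$ and $U^+=J\setminus I$. The ball of radius $2\max\{R,\lambda(p)\}$ around $p$ contains $I$ by (2), and it contains at least half of $U^+$. Its size is thus at least
$$|I|+\tfrac12|J\setminus I|\ge\tfrac12(|I|+|J|)\ge m.$$
So the estimate is at least $r(p)$.

For the other direction it suffices to prove $R\le r(p)$. Let $I':=\{y:a(y)<R\}$ and $J':=\{y:b(y)<2R\}$. Then $|I'|+|J'|<2m$ and $U^-=J'\setminus I'$. Suppose $r(p)<R$. By (2), every $y\in B(p,r(p))$ has $b(y)\le2r(p)<2R$ and so lies in $J'$. This ball also contains at most half of $U^-$. Its size is thus at most
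$$|J'\cap I'|+\tfrac12|J'\setminus I'|\le\tfrac12(|I'|+|J'|)<m,$$
a contradiction.

*Progress.* Every $p\in Q$ survived Line 2, so $2\lambda(p)<u(p)$ and $\lambda(p)<r(x)$. Hence, for all $p,q\in Q$,
$$\lambda(p)<r(x)\le2\lambda(q)<u(q).$$
Take $p,q\in Q$ with $\lambda(q)\le\lambda(p)$ and $d(p,q)>\lambda(q)$. Going through $x$ gives $d(p,q)\le2\lambda(p)<u(p)$. If $d(p,q)>\lambda(p)$, then $q\in\operatorname{Ann}(p)$. Otherwise $\lambda(q)<d(p,q)\le\lambda(p)<u(q)$, and $p\in\operatorname{Ann}(q)$.

It follows that at most $16g|Q|\le|Q|^2/512$ ordered pairs $(p,q)$ have $d(p,q)>\lambda(p)$. So for at least $3/4$ of the points $p\in Q$, at most $|Q|/128$ points of $Q$ lie outside $B(p,\lambda(p))$. For such a point the count in (i) has expectation at most $3L$, and passing (i) is likely by a Chernoff bound.

Next fix $y\in P$. In expectation, at least $12L$ entries of $S$ are among the $\lceil|Q|/32\rceil$ points of $Q$ nearest to $y$. It is likely that at least $6L$ are, and then at most $|Q|/32$ points $p\in Q$ have $d(p,y)<a(y)$. Symmetrically, it is likely that at most $|Q|/32$ have $d(p,y)>b(y)$.

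Since $b\le2R$ on $U^+$ and $a\ge R$ on $U^-$, both $f^+$ and $f^-$ have average at most $1/32$ over $Q$. Each therefore exceeds $1/4$ on at most $1/8$ of $Q$. All other points pass (ii) and (iii). In total, at least half of $Q$ passes all three tests. ∎

### 6.2 NARROWING THE REMAINING POINTS

To count about $m$ points with additive error $g$, one can sample $P$ at a rate of about $mL/g^2$. This is affordable while $g$ exceeds
$$w:=m^{2/3}.$$
For smaller $g$ we avoid sampling where an open point cannot have relevant neighbors.

Say that $p\in A$ *sees* $y\in P$ if $d(p,y)<u(p)/2$. Only these points matter, because if $p$ sees fewer than $m$ points then $u(p)$ is already a correct estimate. Two distinct open points $p,q$ *conflict* if $d(p,q)<\max\{u(p),u(q)\}$. Two points that see a common point are in conflict. Both notions refer to the values of $u$ at the start of the procedure.

A few open points become *leaders*, and each claims a *cell* of points that it sees. Points in no cell are *free*. Every other open point needs the high sampling rate only in the cells of leaders that conflict with it.

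**Algorithm 3: Narrow**
*Input:* an integer $g$. *Output:* an estimate or new bounds for each open point.

Put $\pi_1:=12Lm/g^2$ and $\pi_2:=12Lw/g^2$. Initially all points are free. If $g\le w$, order $A$ by repeatedly removing a vertex of minimum degree from the conflict graph; otherwise use any order. Process each $p\in A$ in this order, with fresh samples:

1. If $g\le w$, draw an $(8L/w)$-sample of the free points. If $p$ sees at least $16L$ of them, make $p$ a leader whose cell consists of all free points it sees. In that case settle $p$ with its exact radius and go to the next point.
2. If $g>w$, draw a $\pi_1$-sample of $P$. Otherwise draw a $\pi_2$-sample of the free points and a $\pi_1$-sample of the cells of the leaders in conflict with $p$. Weight each sampled point by the inverse of its sampling probability.
3. Let $R_p$ be the least radius for which $B(p,R_p)$ has sampled weight at least $m-g$, or $\infty$ if there is none. If $R_p\ge u(p)/2$, settle $p$ with estimate $u(p)$ and go to the next point.
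4. Set $\ell(p):=R_p$. Draw a $(4L/g)$-sample of $P$. Among the distances from $p$ to this sample that exceed $\ell(p)$, let $u(p)$ be the $16L$-th smallest, or $\infty$ if there are too few.

**Lemma 8.** *Let $8Lm^{1/3}\le g\le m/4$ and $|A|=O(gkL)$, and let all bounds be valid. If $g\le w$, assume also that all open points are $2g$-narrow and that $|Q_x|<2^{15}g$ for all $x\in A$.*

*Unless one of at most $8n$ likely events fails, Algorithm 3 settles points correctly and leaves all open points $g$-narrow. It takes time $O(nkmL^2/g)$ if $g>w$, and otherwise time*
$$O\big(g^2k^2L^2+n^2/w+nkwL^2/g+n\min\{g,mL/g\}\big).$$

*Proof.* For $g\le w$, apply Claim 3 to Line 1. Every cell has more than $w$ points, and every non-leader sees at most $4w$ free points when it is processed. The cells are disjoint, so there are at most $n/w$ leaders.

*Correctness.* Fix a non-leader $p$ and order $P$ by distance from $p$, breaking ties in a fixed way. Let $P_t$ consist of the first $t$ points. The points that $p$ sees form a prefix $P_v$.

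Let $t\le\min\{m,v\}$. Every point of $P_t$ is eligible for sampling in Line 2: if it lies in the cell of $q$, then both $p$ and $q$ see it, so they conflict. The sampled weight of $P_t$ therefore has mean $t$. Points sampled with probability 1 contribute a constant. Every other point has weight at most $g/(12L)$, and the total variance is at most
$$m/\pi_1+4w/\pi_2=5g^2/(12L).$$
By Bernstein's inequality, the weight of $P_t$ is likely to differ from $t$ by less than $g$. We use this for two values of $t$.

If $r(p)<u(p)/2$, then $v\ge m$, and $t=m$ gives $R_p\le r(p)$. Consequently $R_p\ge u(p)/2$ implies $r(p)\ge u(p)/2$, so Line 3 is correct. Also, $R_p<u(p)/2$ implies $R_p\le r(p)$, so the new lower bound is valid.

Now let $R_p<u(p)/2$ and take $t=\min\{m-2g,v\}$. The weight of $P_t$ is less than $m-g$. Hence $B(p,R_p)$ is a prefix longer than $t$ and no longer than $v$. This forces $|B(p,R_p)|>m-2g$.

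Finally, apply Claim 3 with $\tau=2g$ to the sample in Line 4. The first $2g$ points beyond distance $\ell(p)$, or all of them if there are fewer, contain fewer than $16L$ sampled points. So a finite $u(p)$ satisfies $|B(p,u(p))|\ge m$. The first $8g$ points beyond $\ell(p)$, if that many exist, contain at least $16L$ sampled points. So $|\operatorname{Ann}(p)|\le8g$, and $p$ is $g$-narrow.

*Running time.* By Claim 3(1), it suffices to count expected sample sizes. For $g>w$ these are $O(nmL/g^2)$ per open point, as required.

Let $g\le w$. Building and ordering the conflict graph takes time $O(|A|^2)=O(g^2k^2L^2)$. Creating the leaders and scanning the list of leaders for every open point takes time $O(n^2/w)$. The samples in Lines 1 and 4 and the sample of free points in Line 2 have expected size $O(nwL/g^2)$ per open point, hence $O(nkwL^2/g)$ in total.

It remains to count the samples from cells. If $p,q$ conflict and $u(p)\ge u(q)$, then at the start of the procedure $q\in\operatorname{Ann}(p)$ or $p\in Q_q$. Thus every $A'\subseteq A$ spans at most $(16+2^{15})g|A'|$ conflicts. In our order, each point therefore conflicts with $O(g)$ later points, and each cell is sampled $O(g)$ times. The cells have total size at most $n$, so these samples have total expected size $O(ng\min\{1,\pi_1\})$. ∎

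### 6.3 SUBQUADRATIC TIME APPROXIMATION ALGORITHM

We now alternate the two procedures.

**Algorithm 4: TwoApproxRadii**
*Input:* $k$ and $\delta$. *Output:* an estimate of every fair radius.

1. Set $A:=P$, and $\ell(p):=0$, $u(p):=\infty$ for all $p$.
2. For each power of two $g\in[8Lm^{1/3},m/4]$, in decreasing order:
   - (a) Run Narrow$(g)$.
   - (b) Let $X$ consist of $2kL$ independent uniform points of $P$. If $g\le2w$, add all open points to $X$.
   - (c) For each $x\in X$, run SettleGroup$(x)$ as long as $|Q_x|\ge2^{14}g$.
3. Settle all remaining open points with their exact radii.

**Theorem 9.** *With probability at least $1-\delta$, Algorithm 4 computes a 2-approximation of every fair radius in time*
$$O\big(n\sqrt{mL}+nkm^{1/3}L^2\big)\subseteq O\big(T(n,k)\log^2(n/\delta)\big).$$

*Proof.* Assume that no likely event fails. We show by induction that the hypotheses of Lemma 8 hold in every iteration.

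If there is an iteration at all, then $m^{2/3}\ge32L\ge64$. The first value of $g$ then satisfies $g>m/8\ge w$ and $|A|=n\le8gk$, as required.

After step (a), all open points are $g$-narrow. Step (c) does not change bounds, so Lemma 7 applies to every call, and groups only shrink. Each ball $B(p,\ell(p))$ has at least $m/2\ge n/(2k)$ points, so it is likely to contain one of the random points of $X$. The groups of these $2kL$ points thus cover $A$. After step (c) we obtain
$$|A|\le2^{15}gkL.$$
If $g\le2w$, we also obtain $|Q_x|<2^{14}g$ for all $x\in A$. These are the hypotheses for $g/2$. In particular, all estimates are correct.

There are at most $n$ iterations and at most $n$ calls of SettleGroup. We have therefore used at most $14n^2$ likely events, and the failure probability is at most $28n^2e^{-L}\le\delta$.

For the running time, sum the bounds of Lemma 8 over powers of two. The terms $n\min\{g,mL/g\}$ sum to $O(n\sqrt{mL})$. Each of the following sums to $O(nkm^{1/3}L^2)$:

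- the terms $nkmL^2/g$, over $g>w$;
- the terms $g^2k^2L^2$, over $g\le2w$, using $km\le2n$;
- the terms $nkwL^2/g$, over $g\ge m^{1/3}$;
- the $O(L)$ terms $n^2/w\le nkm^{1/3}$.

Each call in step (c) settles at least $2^{13}g$ points, so an iteration makes $O(kL)$ calls. Computing one group takes time $O(|A|)$. Step (c) thus takes time $O(nkL^2)$, plus $O(g^2k^2L^2)$ if $g\le2w$. Over $O(\log m)$ iterations this is within the bound.

The last iteration has $g<16Lm^{1/3}$ and leaves $O(km^{1/3}L^2)$ open points. If there is no iteration, then $m<64Lm^{1/3}$ and the same bound holds. Line 3 spends time $O(n)$ on each of these points. ∎

The main result follows.

**Theorem 10.** *Let $\alpha>0$ and $\delta\in(0,1)$. On every feasible instance of $\alpha$-fair $k$-center, a $(4,2)$-approximation can be computed with probability at least $1-\delta$ in time*
$$O\big((n^{3/2}k^{-1/2}+n^{4/3}k^{2/3})\log^2(n/\delta)\big).$$

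*Proof.* Run Algorithm 4, aborting if it exceeds the time bound of Theorem 9. With probability at least $1-\delta$, its estimates $\rho$ satisfy $r\le\rho\le2r$. Pass them to Algorithm 1. By Lemma 4, the result has cost at most $2\Delta^*$ and satisfies $d(p,C)\le4\alpha r(p)$ for all $p$. ∎

## 7 LOWER BOUNDS

### 7.1 THE FAIRNESS FACTOR

A subquadratic algorithm cannot notice a single short distance that halves a fair radius. To beat the factor 4, it must guard against most places where that distance could be, and this amounts to a covering problem.

We use the following result of Feige [14, Theorem 5.3 and its proof]. Let $\xi>0$ be fixed. Given sets $S_1,\dots,S_M\subseteq\{1,\dots,N\}$ and an integer $h$, it is NP-hard to distinguish the case that some $h$ sets cover all elements from the case that any $h$ sets cover at most $(1-1/e+\xi)N$ elements. We choose $\xi$ so that the latter bound is $0.64N$.

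**Theorem 11.** *Fix a rational $\alpha\ge1$ and constants $\beta<4$, $\gamma\ge1$, $\varepsilon>0$ and $c\ge0$. Suppose a randomized algorithm with running time $O(n^{2-\varepsilon}k^c)$ returns a $(\beta,\gamma)$-approximation with probability at least $2/3$ on every feasible instance. Then NP = RP.*

*Proof.* Take a coverage instance. We may assume that $h\ge100$ and that every element lies in some set, since the other instances can be decided in polynomial time. Put $k:=2N+M+h+2$ and $n:=km$. Choose $m\ge2$, polynomial in $k$, so large that the running time bound is at most $(m-1)^2/1000$.

The metric $\mathcal I$ has three kinds of points.

- Element $i$ has a *site* $V_i$ consisting of two halves of $m-1$ points. Distances are 1 inside a half and 2 between the halves. Different sites are at distance $4\alpha$.
- Set $S_j$ has a point $f_j$. Its distance to the points of $V_i$ is $2\alpha$ if $i\in S_j$ and $4\alpha$ otherwise. The points $f_j$ are at pairwise distance $2\alpha$.
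- The remaining points, of which there are at least $k$, form $k-h-1$ nonempty *remote clusters*. Distances are 1 inside a cluster and $\lceil5\alpha\gamma\rceil$ from a cluster to any point outside it.

The triangle inequality holds because distances between different sites or set points lie in $[2\alpha,4\alpha]$, distances inside a site lie in $[1,2]$, and all points of a site or cluster have the same distance to any outside point. For $a,b$ in different halves of a site, let $\mathcal I_{a,b}$ be obtained by lowering $d(a,b)$ to 1. It is a metric for the same reasons.

Run the algorithm on $\mathcal I$, cutting it off at its time bound. Say that its output *covers* $i$ if it has at most $h+1$ non-remote centers and one of them lies in $V_i$ or is an $f_j$ with $i\in S_j$. Accept if more than $0.65N$ elements are covered.

The covered elements lie in a union of at most $h+1$ sets. In the negative case there are at most $(1+1/h)\,0.64N<0.65N$ of them, so we never accept.

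In the positive case, fix $i$. Some pair $a,b$ from different halves of $V_i$ is queried on $\mathcal I$ with probability at most $1/1000$. In $\mathcal I_{a,b}$ we have $r(a)=r(b)=1$. All other site points have radius 2, the points $f_j$ have radius at least $2\alpha$, and remote points have radius at least 1. So the points $f_j$ of a cover, together with $a$ and one point per remote cluster, form a feasible set of cost at most $2\alpha$.

A $(\beta,\gamma)$-approximation for $\mathcal I_{a,b}$ therefore has a center in every remote cluster and a center at distance less than $4\alpha$ from $a$. That is, it covers $i$. The runs on $\mathcal I$ and $\mathcal I_{a,b}$ agree unless the pair $a,b$ is queried. Hence the output on $\mathcal I$ covers $i$ with probability more than $0.665$.

This holds for every $i$, so we accept with probability at least $(0.665-0.65)/0.35>0.04$. Constantly many repetitions give an RP algorithm for an NP-hard problem. ∎

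### 7.2 APPROXIMATING FAIR RADII

The bounds for the radii need no complexity assumption.

**Theorem 12.** *Let $2\le k\le n/10^5$. An algorithm that $c$-approximates all fair radii with probability at least $2/3$ needs $\Omega(n^2)$ distance queries if $c<2$, and $\Omega(T(n,k))$ distance queries if $c<3$.*

*Proof.* Let $c<2$. Take $k$ disjoint blocks of $m-1$ points, with distance 1 inside a block and all other distances 2. Every radius is 2. Lowering one distance between two blocks to 1 creates a radius of 1. The algorithm must therefore query each of these $\binom k2(m-1)^2=\Omega(n^2)$ pairs with probability at least $1/3$.

Now let $c<3$. Take $h$ sites, each with $t$ *satellites* and $m-t^2$ *core points*. The remaining points form a pool $Y$. A satellite $s$ is adjacent to the core of its site and to each pool point with probability $p_s\in\{p^-,p^+\}$, where
$$p^\pm:=(t^2\pm10t)/|Y|.$$
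We use two versions.

- **(A)** $h=1$ and $t=\lfloor\sqrt m/4\rfloor$. All adjacencies are independent.
- **(B)** $h=\lfloor k/2\rfloor$ and $t=\lfloor m^{1/3}/2\rfloor$. Each pool point independently chooses at most one satellite, choosing $s$ with probability $p_s$.

In both versions $t\ge20$, $|Y|\ge n/2$ and $p^+\le1/4$. In (B) we have $htp^+\le km/(4n)\le1/2$, so the distribution is well defined.

A satellite and a non-satellite are at distance 1 if adjacent and 3 otherwise. Two satellites are at distance 2 within a site and 3 across sites. All other distances are 2. Satellites with a common neighbor belong to the same site, so no triangle has sides $1,1,3$, and this is a metric.

Let $\mathcal D_0$ be the distribution in which all satellites use $p^-$. Let $\mathcal D_s$ differ from it only in that $s$ uses $p^+$. The number $Z_s$ of pool neighbors of $s$ is binomial with variance at most $2t^2$. If $Z_s\ge t^2$ then $r(s)=1$, and if $Z_s<t^2-t$ then $r(s)=3$. By Chebyshev's inequality, $r(s)=3$ under $\mathcal D_0$ and $r(s)=1$ under $\mathcal D_s$, each with probability at least $0.97$.

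Testing whether the estimate for $s$ is below 3 shows that the algorithm's transcripts under $\mathcal D_0$ and $\mathcal D_s$ have total variation distance more than $1/4$. By Pinsker's inequality, the relative entropy $K_s$ of the first with respect to the second is at least $1/8$.

We bound $\sum_sK_s$ by the chain rule. Only queries between a satellite $s'$ and a pool point $y$ whose answer is not yet determined contribute. In (A), the conditional probability of adjacency is $p_{s'}$. In (B) it is $p_{s'}/(1-\sigma)$, where $\sigma\le1/2$ is the total probability of the satellites already ruled out for $y$. In both versions it is $\Theta(t^2/n)$ and at most $1/2$.

Passing from $\mathcal D_0$ to $\mathcal D_s$ changes this probability by $O(t/n)$ if $s=s'$. If $s\ne s'$, the change is 0 in (A) and $O(t^3/n^2)$ in (B). Coins with biases $\theta$ and $\theta'$ have relative entropy at most $(\theta-\theta')^2/(\theta'(1-\theta'))$. So one query contributes $O(1/n)$ to $\sum_sK_s$ in (A). In (B) it contributes $O(1/n+ht\cdot t^4/n^3)=O(1/n)$, because $ht^3\le n$.

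Since $\sum_sK_s\ge ht/8$, the algorithm makes $\Omega(htn)$ queries. This is $\Omega(n\sqrt m)$ in (A) and $\Omega(nkm^{1/3})$ in (B). The larger of the two is $\Omega(T(n,k))$. ∎
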